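\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\Inf}{\mathit{inf}}

\title{A Decidability Dichotomy for Coverage Games with Visibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the coverage games of Kupferman and Shenwald, several agents move on a graph against a disruptor, who uses one strategy against all of them. Each objective has to be satisfied by some agent. The agents do not see one another, and the effect of letting them do so was left open.

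We add \emph{links}, each of which lets one agent watch the token of another. For every finite set of links, we determine whether the coverage problem is decidable. Moves are synchronous, strategies are deterministic, and the number of agents is part of the input. The problem is decidable, for all $\omega$-regular objectives, if at most one agent is watched, or if one agent watches two others and there are no further links. For every other set of links it is undecidable, both for B\"uchi and for co-B\"uchi objectives. Undecidability persists for any fixed number of agents, provided that two of them watch no one. In the smallest cases, four agents suffice.

The lower bounds exploit the disruptor's single strategy, which lets agents travel together and prove that they did. The upper bounds rest on a finite-basis theorem for ordinary two-player games. It shows that every strategy on a graph with $n$ vertices can be replaced by one with at most $n!$ states, whose plays an observer can translate online into plays of the original strategy that visit the same vertices infinitely often.
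\end{abstract}

\section*{Introduction}

\emph{Distributed synthesis} asks for strategies with which several processes, each having its own view, jointly satisfy a specification against an adversarial environment. Whether this can be automated depends on who sees what. The problem is undecidable in general, and is decidable when the views are linearly ordered \cite{PR79,PR90,KV01}. The decidable architectures are those with no \emph{information fork} \cite{FS05}. Further decidable classes arise when the order of the views may change during the play \cite{BMB18}, and when the specification is a conjunction of local ones \cite{MT01,FP14}.

Kupferman and Shenwald recently introduced \emph{coverage games} (CGs) as a model for multi-agent planning \cite{KS26}. One player, \emph{Coverer}, has $k$ agents, each of which moves its own token on a game graph. The other player, \emph{Disruptor}, moves the tokens that are on her vertices. She uses a single strategy, so two tokens with the same history get the same treatment. Coverer wins if each objective in a given set holds in at least one of the $k$ plays. An agent sees only its own token, and so the views are pairwise incomparable. Nevertheless, the \emph{coverage problem}, of deciding whether Coverer can force a win, is only PSPACE-complete for B\"uchi and co-B\"uchi objectives.

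Among the directions they leave open, Kupferman and Shenwald single out communication among the agents, including settings in which an agent sees only some of the others. The classical criteria do not settle these settings. Their lower bounds use specifications that relate, round by round, what a process does to what other processes do or send to it. A coverage objective refers to a single play, and cannot compare two plays at a given time.

We give a classification. A \emph{link} $\tuple{i,j}$ lets Agent~$i$ watch the token of Agent~$j$. For a finite set $H$ of links, the \emph{$H$-coverage problem} is the coverage problem in which exactly the links in $H$ are present. As in \cite{KS26}, the number of agents is part of the input, so there may be agents that $H$ does not mention. All tokens move synchronously, and strategies are deterministic. Two links are \emph{independent} if they have different watchers and different watched agents. Every $H$ falls into exactly one row of Table~\ref{tab results}.

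\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
The links in $H$ & The $H$-coverage problem & \\
\midrule
at most one agent is watched & decidable & Th.~\ref{thm one watched}\\
one watcher, two watched agents & decidable & Th.~\ref{thm two watched}\\
one watcher, three or more watched agents & undecidable & Th.~\ref{thm three watched}\\
some two links are independent & undecidable & Th.~\ref{thm independent}\\
\bottomrule
\end{tabular}
\caption{The dichotomy. Decidability holds for all $\omega$-regular objectives. Undecidability holds for B\"uchi and for co-B\"uchi objectives, with any fixed number of agents of which at least two watch no one.}
\label{tab results}
\end{table}

The border is not where the classical theory suggests. Any number of agents may watch a common leader, although their views are incomparable. Yet the problem is undecidable for four agents in two unrelated pairs, where in each pair one agent watches the other. It is also undecidable when one fully informed agent watches three agents that watch no one. With two in place of three it is decidable, however many further agents take part.

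Both of these undecidability results are caused by Disruptor's single strategy, and they disappear without it (Proposition~\ref{prop separate}). Agents that make the same choices cannot be separated, and so they form a \emph{convoy}. In the first reduction, two convoys each carry an agent that watches the other convoy. This closes a cycle of information that need not exist in $H$, and the cycle makes Disruptor feed the convoys with correlated inputs. The argument is then completed as in the consensus games of Berwanger and van den Bogaard \cite{BB15}. In the second reduction, the only watcher travels with one of two agents, who do not know which of them it joined. This imposes inequalities between the times of their actions, from which we build a grid. Encoding an undecidable problem in the timing of a few events is an idea that appears, for distributed automata, in \cite{KR17}.

The algorithms cannot use the standard elimination of players from the most informed to the least informed, since the views are not ordered. Our main tool is a \emph{finite-basis theorem} (Theorem~\ref{thm basis}). It replaces an arbitrary strategy by one with at most $|V|!$ states, in such a way that an observer can translate the new play online into an equivalent play of the old strategy. Moreover, any given Borel or analytic property of the translated play can be made $\omega$-regular. We use this to divide the objectives among groups of agents that do not see each other. The bound $|V|!$ is the classical memory bound for Muller games \cite{GH82,DJW97}, and our induction has the shape of those of McNaughton and Zielonka \cite{McN93,Zie98}. These results preserve winning, whereas we also have to preserve what observers can do. The translations are Lipschitz reductions, in the spirit of the Wadge--Wagner theory \cite{Wag79}. Replacing histories by representatives is also used in \cite{BLT22}.

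\section{Preliminaries}

\subsection{Two-player games}

We follow the notation of \cite{KS26}. A \emph{game graph} $G=\tuple{V_1,V_2,v_0,E}$ has a finite set $V=V_1\cup V_2$ of vertices, partitioned between Player~1 and Player~2, an initial vertex $v_0$, and a total edge relation $E$. A \emph{play} is an infinite path from $v_0$, and a \emph{history} is a finite one. A \emph{sink} is a vertex whose only outgoing edge is a self-loop. A \emph{strategy} for Player~$i$ maps each history that ends in $V_i$ to a successor of its last vertex. We identify a strategy $f$ for Player~1 with the tree $T_f\subseteq V^*$ of the histories consistent with it.

For an infinite path $\rho$ in a finite graph, let $\Inf(\rho)$ be the set of vertices it visits infinitely often. A function on infinite paths is \emph{Muller} if its value on $\rho$ depends only on $\Inf(\rho)$. A \emph{Muller objective} is a set of plays whose characteristic function is Muller. Two special cases are the \emph{B\"uchi} objective $\alpha\subseteq V$, which requires $\Inf(\rho)\cap\alpha\neq\emptyset$, and the \emph{co-B\"uchi} objective $\alpha$, which requires $\Inf(\rho)\cap\alpha=\emptyset$.

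\subsection{Coverage games with visibility}

Let $[k]=\set{1,\ldots,k}$. A \emph{link} is a pair $\tuple{i,j}$ of distinct positive integers. A \emph{CG with visibility} is a tuple $\tuple{G,k,\beta,H}$, where $\beta$ is a finite set of objectives and $H\subseteq[k]^2$ is a set of links. If $\tuple{i,j}\in H$, then Agent~$i$ \emph{watches} Agent~$j$. An agent is a \emph{watcher} if it watches some agent, and is \emph{blind} otherwise. We write $\sat(\rho)$ for the set of objectives in $\beta$ that the play $\rho$ satisfies.

At time $0$, all $k$ tokens are on $v_0$, and in each round all of them move. If the token of Agent~$i$ is in $V_1$ at time $t$, then the strategy of Agent~$i$ moves it. This strategy may depend on the histories, up to and including time $t$, of its own token and of the tokens of the agents it watches. A token in $V_2$ is moved by applying Disruptor's strategy, which is a strategy for Player~2 in $G$, to the history of that token.

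A strategy $F$ for Coverer consists of a strategy for each agent. A tuple of plays is \emph{coherent} if, whenever two of them have a common prefix that ends in $V_2$, they also agree on the next vertex. The tuples that $F$ generates against the strategies of Disruptor are exactly the coherent tuples consistent with $F$. We call them the \emph{outcomes} of $F$. An outcome \emph{covers} $\beta$ if every objective in $\beta$ is satisfied by one of its plays, and $F$ is \emph{covering} if all its outcomes cover $\beta$. The \emph{$H$-coverage problem} is to decide, given $G$, $k$, and $\beta$ with $H\subseteq[k]^2$, whether Coverer has a covering strategy. The case $H=\emptyset$ is the coverage problem of \cite{KS26}.

A \emph{convoy} is a set of agents whose tokens have the same history. A convoy can \emph{split} only at a vertex in $V_1$. After the split, coherence does not relate plays from different parts.

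\begin{exa}
Let $v_0\in V_1$ have two successors. The left one belongs to Disruptor, who chooses between a red-and-blue sink and a green-and-blue sink. The right one leads, after one more step, to a vertex where the agent chooses between a red sink and a green sink. There is a B\"uchi objective for each of the three colors, and $k=2$. One agent must go left, and without links Disruptor can give it a color that leaves red or green uncovered. With the link $\tuple{2,1}$, Agent~1 goes left, and Agent~2 goes right, sees the sink that Agent~1 reached, and supplies the missing color.
\end{exa}

We call $H$ \emph{narrow} if at most one agent is watched, or if $H=\set{\tuple{w,a},\tuple{w,b}}$ for three distinct agents $w$, $a$, and $b$.

\begin{thm}[Dichotomy]\label{thm main}
Let $H$ be a finite set of links.
\begin{enumerate}
\item If $H$ is narrow, then the $H$-coverage problem is decidable for $\omega$-regular objectives.
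\item If $H$ is not narrow, then the $H$-coverage problem is undecidable, both for B\"uchi and for co-B\"uchi objectives. This holds for every fixed $k$ such that $H\subseteq[k]^2$ and at least two of the $k$ agents are blind.
\end{enumerate}
\end{thm}
\begin{proof}
Taking the product of $G$ with deterministic Muller automata for the objectives changes neither the tree of histories nor the convoys. So in the first claim we may assume Muller objectives, and it follows from Theorems~\ref{thm one watched} and~\ref{thm two watched}.

Assume that $H$ is not narrow. If it has two independent links, apply Theorem~\ref{thm independent}. Otherwise, take two links to different agents $a$ and $b$. They have the same watcher $w$. The watched agent of any other link differs from $a$ or from $b$, so its watcher is $w$ too. As $H$ is not narrow, $w$ watches at least three agents, and Theorem~\ref{thm three watched} applies.
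\end{proof}

\subsection{Automata and topology}

A set of trees, or of tuples of trees, is \emph{regular} if a parity tree automaton recognizes it. Whenever we show that a set is regular, the automaton can be computed. A function with a finite range, defined on a compact metric space, is \emph{tame} if the preimage of each value is a Boolean combination of analytic sets. Recall that a projection of a Borel set is analytic. We use four standard facts.

\begin{description}
\item[(F1)] Muller games on finite graphs are decidable \cite{BL69}. The $\omega$-regular languages are effectively closed under Boolean operations and projection, and are recognized by deterministic Muller automata \cite{McN66}.

\item[(F2)] Regular sets of trees are effectively closed under Boolean operations. Their emptiness is decidable, and a finite-state member of a nonempty one can be computed \cite{Rab69,Rab72}. Alternating tree automata recognize regular sets \cite{MS95}. We use this last fact in the following form. Consider a perfect-information game that walks down a tree and carries a finite control. It either goes on forever and is decided by a Muller condition on the control, or stops and is decided by a regular property of the current subtree. Then the trees on which Player~1 wins form a regular set.

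\item[(F3)] It is decidable whether a single player with partial observation wins a finite game with an $\omega$-regular objective \cite{Rei84,KV00}. This applies to one agent when all other agents follow given finite-state strategies, as coherence can be enforced by recording the partition into convoys.

\item[(F4)] Analytic sets have the Baire property \cite{Kec95}. Hence, for a tame function $R$ and a nonempty closed subset $P$ of its domain, there are a value $c$, a nonempty relatively open set $O\subseteq P$, and dense open subsets $O_1,O_2,\ldots$ of $O$, such that $R$ equals $c$ on $\bigcap_m O_m$.
\end{description}

\section{A Finite Basis for Strategies}\label{sec basis}

When an agent is watched, it is not enough to replace its strategy by a simple one that satisfies the same objectives. The watchers react to its play, and they may rely on learning something about it by a certain time. In this section we simplify a strategy in a way that lets every watcher keep its own behavior.

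A \emph{machine} for a game graph $G$ is a finite graph $M$ whose states are labeled by vertices, with an initial state labeled $v_0$. A state labeled $v\in V_1$ has a single successor, labeled by a successor of $v$. A state labeled $v\in V_2$ has one successor labeled $u$ for each successor $u$ of $v$, and no others. A \emph{run} of $M$ is a path from the initial state. Thus, $M$ implements a finite-state strategy for Player~1, and its runs correspond, prefix by prefix, to the plays consistent with this strategy.

A \emph{stretching} of $M$ into a strategy $f$ is a map $\varphi$ from the finite runs of $M$ to $T_f$ with the following properties.
\begin{description}
\item[(S1)] The history $\varphi(r)$ ends in the label of the last state of $r$.
\item[(S2)] If $r$ is a proper prefix of $r'$, then $\varphi(r)$ is a proper prefix of $\varphi(r')$. Hence, $\varphi$ extends to a map from infinite runs to plays consistent with $f$.
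\item[(S3)] For an infinite run $r$, the set $\Inf(\varphi(r))$ is the set of labels that occur infinitely often in $r$.
\end{description}
By (S2), whoever has seen $t$ steps of a run $r$ knows at least $t$ steps of $\varphi(r)$. So a watcher can act as if the play were $\varphi(r)$. By (S3), the two plays satisfy the same Muller objectives. The map $\varphi$ need not be computable, and our algorithms never construct it.

\begin{thm}[Finite basis]\label{thm basis}
Let $f$ be a strategy for Player~1 in a game graph with vertex set $V$, and let $R$ be a tame function on the plays consistent with $f$. There are a machine $M$ with at most $|V|!$ states and a stretching $\varphi$ of $M$ into $f$, such that $R\circ\varphi$ is a Muller function on the runs of $M$.
\end{thm}
\begin{proof}
Let $T=T_f$. For $U\subseteq V$ and a node $g\in T$ that ends in $U$, let $T(g,U)=T\cap(g\cdot U^*)$. We construct machines that play as long as the play stays in $U$.

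A \emph{$U$-machine} is a finite graph with an initial state. Each state $q$ has a label in $U$ and a set $\nxt(q)\subseteq V$. It has one successor labeled $u$ for each $u\in\nxt(q)\cap U$, and no others. The $U$-machine also comes with a function $\col$ from sets of states to the range of $R$. Unreachable states are ignored. The $U$-machine \emph{fits} $\tuple{g,U}$ if its initial state is labeled by the last vertex of $g$, and there is a map $\varphi$ from its finite runs to $T(g,U)$ that satisfies (S1)--(S3) and the following.
\begin{description}
\item[(S4)] If a finite run $r$ ends in $q$, then $\nxt(q)=\set{u:\varphi(r)\cdot u\in T}$.
\item[(S5)] If $r$ is an infinite run, then $R(\varphi(r))=\col(\Inf(r))$.
\end{description}
We prove, by induction on $n=|U|$, that some $U$-machine with at most $n!$ states fits $\tuple{g,U}$. The theorem is the case $\tuple{v_0,V}$.

Let $v$ be the last vertex of $g$. If $g'\in T(g,U)$ also ends in $v$, then a machine that fits $\tuple{g',U}$ fits $\tuple{g,U}$. So we are free to replace $g$ by such a node $g'$. If some such $g'$ has no child in $T(g,U)$, then one state with no successors suffices. Assume from now on that this is not the case. If $n=1$, then $T(g,U)$ is an infinite path, and one state with a self-loop suffices.

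Let $n\geq2$. Call a node $h\in T(g,U)$ \emph{live} if some node of $T(h,U)$ ends in $v$. The \emph{type} of $h$ consists of its last vertex, of whether it is live, and of the set of pairs $\tuple{U',M'}$ such that $U'\subsetneq U$ and $M'$ is a $U'$-machine with at most $(n-1)!$ states that fits $\tuple{h,U'}$. Identifying isomorphic machines, there are finitely many types. Among the nodes $g'\in T(g,U)$ that end in $v$, choose one for which the set of types in $T(g',U)$ is minimal, and replace $g$ by it. By minimality,
\begin{equation}\label{eq types}
\text{if $h\in T(g,U)$ is live, then every type that occurs in $T(g,U)$ occurs in $T(h,U)$.}
\end{equation}

\emph{Case 1: some node of $T(g,U)$ is not live.} Let $X$ be the set of last vertices of the nodes of $T(g,U)$ that are not live. Then $X\neq\emptyset$ and $v\notin X$. For each $x\in X$, fix such a node $h_x$ that ends in $x$. The induction hypothesis gives a machine $M_0$ that fits $\tuple{g,U\setminus X}$, and machines $M_x$ that fit $\tuple{h_x,U\setminus\set{v}}$. These are at most $n$ machines, with at most $(n-1)!$ states each. Let $M$ be their disjoint union, with the initial state of $M_0$. For each state $q$ of $M_0$ and each $x\in\nxt(q)\cap X$, add an edge from $q$ to the initial state of $M_x$. As $h_x$ is not live, (S4) shows that $v\notin\nxt(q)$ for all states $q$ of $M_x$. Hence, $M$ is a $U$-machine.

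While a run stays in $M_0$, let $\varphi$ be the map of $M_0$. Suppose that a run $r$ of $M_0$ continues into $M_x$. The node $\varphi(r)$ ends in $U\setminus X$, so it is live. By~\eqref{eq types}, there is a node $h\in T(\varphi(r),U)$ with the type of $h_x$. It differs from $\varphi(r)$, and $M_x$ fits $\tuple{h,U\setminus\set{v}}$. For the rest of the run, we use the map that witnesses this. Every infinite run eventually stays in one component, and we let $\col$ agree with the function of that component. Properties (S1)--(S5) are inherited from the components.

\emph{Case 2: all nodes of $T(g,U)$ are live.} Then every node of $T(g,U)$ has a child in it. If some $u\in U$ is not the last vertex of any node of $T(g,U)$, then a machine that fits $\tuple{g,U\setminus\set{u}}$ also fits $\tuple{g,U}$, and we are done. Otherwise, write $U=\set{u_0,\ldots,u_{n-1}}$, with $u_0=v$ and with indices taken modulo $n$. For each $j$, fix a node $h_j\in T(g,U)$ that ends in $u_j$, and a machine $M_j$ with at most $(n-1)!$ states that fits $\tuple{h_j,U\setminus\set{u_{j+1}}}$. Let $M$ be the disjoint union of these machines, with the initial state of $M_0$. For each state $q$ of $M_j$ with $u_{j+1}\in\nxt(q)$, add an edge from $q$ to the initial state of $M_{j+1}$. A run of $M$ consists of \emph{stages}, each spent in one component.

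Let $P$ be the set of infinite branches of $T(g,U)$. It is closed and nonempty. Take $c$, $O$, and $O_1,O_2,\ldots$ as in (F4). We may assume that $O$ is the set of branches through some node $h^*$.

We define $\varphi$ stage by stage. Suppose that the $m$-th stage is about to start in $M_j$. Let $h$ be the image of the run so far, with $h=h^*$ if $m=1$. Since $O_m$ is dense and open in $O$, the node $h$ has a proper extension in $T(g,U)$ all of whose branches lie in $O_m$. By~\eqref{eq types}, this node has in turn an extension $h'$ with the type of $h_j$. During the stage, we use the map witnessing that $M_j$ fits $\tuple{h',U\setminus\set{u_{j+1}}}$.

Let $\col$ agree with the function of $M_j$ on sets of states of $M_j$, and have the value $c$ on all other sets. Properties (S1), (S2), and (S4) are inherited, and so are (S3) and (S5) for runs with finitely many stages. Consider a run $r$ with infinitely many stages. Both $r$ and $\varphi(r)$ visit every $u_j$ infinitely often and eventually stay in $U$, which gives (S3). Also, $\varphi(r)\in\bigcap_mO_m$, so $R(\varphi(r))=c=\col(\Inf(r))$.
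\end{proof}

We also need a version that preserves a regular constraint on the strategy.

\begin{cor}\label{cor regular basis}
Given a regular set $\mathcal L$ of strategies for Player~1 in $G$, we can compute finitely many machines, each implementing a strategy in $\mathcal L$, such that for every $f\in\mathcal L$ one of them has a stretching into $f$.
\end{cor}
\begin{proof}
Take a nondeterministic parity automaton for $\mathcal L$ that runs on the nodes of $T_f$. At a vertex in $V_1$, a transition specifies one successor and a state for it. At a vertex in $V_2$, it specifies a state for each successor. Let $G'$ be the game graph in which, from a pair of a vertex and a state, Player~1 picks a transition, and Player~2 then picks one of the pairs it specifies. We may assume that a transition always exists, by adding a rejecting state.

A strategy $f\in\mathcal L$ and an accepting run on it form a strategy in $G'$ all of whose plays satisfy the parity condition. Apply Theorem~\ref{thm basis} to this strategy, with a constant $R$. By (S3), all runs of the resulting machine satisfy the parity condition. Skipping the states at which transitions are stored, and projecting the labels to $V$, we get a machine for $G$. It implements a strategy in $\mathcal L$ and has a stretching into $f$. So it suffices to list the machines for $G'$ that are within the size bound and all of whose runs satisfy the parity condition.
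\end{proof}

\section{The Decidable Cases of the Coverage Problem}\label{sec decidable}

Throughout this section, $G$ is a game graph and $\beta$ is a set of Muller objectives. In particular, removing a finite prefix of a play does not change the objectives it satisfies.

\subsection{Groups that observe a signal}

We start with agents that watch something they cannot influence. A \emph{signal} $S$ is a game graph all of whose vertices, which we call states, belong to Player~2. An adversary generates a path in $S$, one step per round. A \emph{demand} on $S$ is a Muller function $D$ from the infinite paths of $S$ to $2^\beta$.

Consider a group $K$ of agents that starts as a convoy at a vertex $v$. Each member is either blind or \emph{informed}. An informed member sees its own history and the path generated in $S$ so far. For strategies $F$ of the members and a path $x$ of $S$, let $\cov_F(x)$ be the set of objectives $\alpha$ such that, in every outcome of $F$ along $x$, some member satisfies $\alpha$. The set $\set{x:\alpha\notin\cov_F(x)}$ is the projection of a Borel set of pairs of a path and an outcome. Hence, $\cov_F$ is tame.

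If $K$ splits in its first move, then the outcomes along $x$ are all the combinations of outcomes of the parts. So $\cov_F(x)$ is the union of the corresponding sets for the parts. We refer to this as the \emph{independence} of the parts.

Let $\tau$ be a tuple of strategies for the blind members. We say that $\tau$ \emph{meets} $\tuple{S,D}$ if the informed members can complete it to strategies $F$ with $D(x)\subseteq\cov_F(x)$ for all $x$.

\begin{lem}\label{lem meets}
For all $K$, $v$, $S$, and $D$, the tuples $\tau$ that meet $\tuple{S,D}$ form a regular set.
\end{lem}
\begin{proof}
We proceed by induction on $|K|$, for all signals at once. Until $K$ splits, all informed members have the same information. So $\tau$ meets $\tuple{S,D}$ iff Player~1 wins the following perfect-information game.

A position consists of the history $y$ of the convoy and the state of $S$. If $y$ ends in $V_2$, then Player~2 moves the convoy. If $y$ ends in $V_1$, then the blind members move according to $\tau$, and Player~1 moves the informed ones. Player~2 then picks the next state $s$ of $S$. If the convoy never splits, we get a play $y$ and a path $x$, and Player~1 wins iff $D(x)\subseteq\sat(y)$.

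If the convoy splits, the game stops. Let $K_1,\ldots,K_l$ be the parts, let $\tau_i$ be the continuation of $\tau$ for the blind members of $K_i$, and let $S^s$ be $S$ with initial state $s$. In view of independence, Player~1 is declared the winner iff
\begin{equation}\label{eq split}
\text{each $\tau_i$ has a completion $F_i$, such that $D(x)\subseteq\textstyle\bigcup_i\cov_{F_i}(x)$ for all paths $x$ of $S^s$.}
\end{equation}
By (F2), it remains to show that~\eqref{eq split} is a regular property of $\tau_1,\ldots,\tau_l$. We claim that it holds iff there are a machine $M$ for $S^s$, with at most $|S|!$ states, and demands $D_1,\ldots,D_l$ on $M$, such that
\begin{enumerate}
\item $D(x)\subseteq\bigcup_iD_i(r)$ for every run $r$ of $M$, where $x$ is the path that labels $r$, and
\item $\tau_i$ meets $\tuple{M,D_i}$ for every $i$.
\end{enumerate}
Here, $|S|$ is the number of states of $S$, and $M$ is regarded as a signal.

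The runs of $M$ correspond, prefix by prefix, to the paths of $S^s$. So the two conditions imply~\eqref{eq split}. Conversely, given $F_1,\ldots,F_l$, apply Theorem~\ref{thm basis} to $S^s$, with its trivial strategy for Player~1, and to $R=\tuple{\cov_{F_1},\ldots,\cov_{F_l}}$. We get $M$ and $\varphi$ such that each $D_i=\cov_{F_i}\circ\varphi$ is a demand on $M$. By (S3), we have $D(x)=D(\varphi(r))$, which gives the first condition. For the second, the informed members of $K_i$ follow $F_i$ as if the signal were $\varphi(r)$. By (S2), they always know a long enough prefix of it.

There are finitely many choices of $M,D_1,\ldots,D_l$. The first condition is decidable, and the second is regular by the induction hypothesis.
\end{proof}

\subsection{CGs with one watched agent}

The watched agent is not a signal, because it has a strategy of its own and other agents may travel with it. We use Theorem~\ref{thm basis} once more to turn its convoy into a signal.

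\begin{thm}\label{thm one watched}
The coverage problem for CGs with Muller objectives in which at most one agent is watched is decidable.
\end{thm}
\begin{proof}
Assume that no agent other than Agent~1 is watched. Then Agent~1 is blind, and we regard the agents that watch it as informed.

We define a game graph $\hat G$ that describes the convoy of Agent~1. Its set $\hat V$ of vertices consists of pairs $\tuple{v,d}$. Here, $v$ is the location of the convoy, and $d$ is a set of pairs $\tuple{K,u}$, with disjoint sets $K$, recording that the group $K$ has departed to the vertex $u$. The initial vertex is $\tuple{v_0,\emptyset}$. If $v\in V_2$, then Player~2 picks a successor of $v$ and $d$ is unchanged. If $v\in V_1$, then Player~1 picks a successor of $v$ for each agent that has not departed. The convoy moves to the successor picked for Agent~1. For every other successor $u$ that is picked, we add $\tuple{K,u}$ to $d$, where $K$ is the set of agents sent to $u$.

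A \emph{certificate} consists of a machine $M$ for $\hat G$ with at most $|\hat V|!$ states, all reachable, and a demand $D_K$ on $M$ for each $K\subseteq[k]$, such that the following hold.
\begin{enumerate}
\item For every run $r$ of $M$, each objective is satisfied by the play of Agent~1 in $r$, or belongs to $D_K(r)$ for some group $K$ that departs in $r$.
\item For every edge $\tuple{q',q}$ of $M$ that adds a pair $\tuple{K,u}$, the blind members of $K$, starting at $u$, have strategies that meet $\tuple{M^q,D_K}$. Here, $M^q$ is $M$ with initial state $q$, regarded as a signal.
\end{enumerate}
By Lemma~\ref{lem meets} and (F2), we can decide whether a certificate exists. We show that it exists iff Coverer has a covering strategy.

Given a certificate, the convoy of Agent~1 follows $M$. A group that departs switches to the strategies provided by the second condition. Its informed members can do so, since the history of Agent~1 determines the run of $M$. By the first condition, this strategy is covering.

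Now let $F$ be a covering strategy. The members of the convoy of Agent~1 see nothing but its history, so $F$ induces a strategy $f$ for Player~1 in $\hat G$. Consider a play $x$ consistent with $f$. If $K$ departs in $x$, let $R_K(x)$ be the set of objectives that some member of $K$ satisfies in every outcome of $F$ that induces $x$. Otherwise, let $R_K(x)=\emptyset$. As before, $R_K$ is tame. Once $x$ is fixed, the departed groups are independent. Hence, each objective is satisfied by Agent~1 in $x$ or belongs to some $R_K(x)$.

Apply Theorem~\ref{thm basis} to $f$ and to the tuple of all the functions $R_K$, and let $D_K=R_K\circ\varphi$. By (S3), the same groups depart in $r$ and in $\varphi(r)$, and Agent~1 satisfies the same objectives in both. This gives the first condition.

For the second, fix a finite run $r_0$ whose last edge is $\tuple{q',q}$. By (S1), the group $K$ departs to $u$ at some time $t$ within $\varphi(r_0)$. Let its members behave as they do in $F$ after this departure. For the blind members, this is a fixed tuple of strategies from $u$. After $j$ more rounds, the informed members need the history of Agent~1 up to time $t+j$. They have seen an extension $r_1$ of $r_0$ by $j$ steps, and they take this history from $\varphi(r_1)$, which is long enough by (S2). Along an infinite run $r$ that extends $r_0$, the group then guarantees $R_K(\varphi(r))=D_K(r)$.
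\end{proof}

\subsection{CGs with one watcher and two watched agents}

Let $H=\set{\tuple{w,a},\tuple{w,b}}$. The new difficulty is that a watched agent can serve $w$ in two conflicting ways. If $w$ watches it from afar, it should reveal its future early. If $w$ travels with it while watching the other agent, it should postpone its decisions. What saves us is that when the convoy of $w$, $a$, and $b$ first splits, the three have the same information. So one of $a$ and $b$ is known to be apart from $w$, and can be simplified first.

Consider a group $K$ with $w\notin K$ that starts as a convoy at $v$. All its members are blind. We call a tuple $\tau$ of strategies for them a \emph{plan}. The group is \emph{watched} if it contains $a$ or $b$. A \emph{trace} of $\tau$ is the tuple of plays of the members of $K\cap\set{a,b}$ in an outcome of $\tau$. Let $\cov_\tau(x)$ be the set of objectives that some member of $K$ satisfies in every outcome with trace $x$. If $K$ is not watched, then $\cov_\tau$ is a single set, which we call the \emph{guarantee} of $\tau$.

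A plan $\tau'$ \emph{simulates} $\tau$ if there is a map $\psi$, from prefixes of traces of $\tau'$ to prefixes of traces of $\tau$, that preserves lengths and the prefix order, and such that $\cov_\tau(\psi(x))\subseteq\cov_{\tau'}(x)$ for all traces $x$ of $\tau'$. We use two observations.
\begin{description}
\item[(O1)] If $w$ is apart from the convoy $K$, then $K$ can switch from $\tau$ to a plan that simulates it without harming coverage. Indeed, let $w$ treat a trace $x$ as if it were $\psi(x)$. The plays of the agents outside $K$ are then also possible together with every outcome of $\tau$ with trace $\psi(x)$. So a required objective that these plays miss is in $\cov_\tau(\psi(x))$, and hence in $\cov_{\tau'}(x)$.

\item[(O2)] From a finite-state plan $\tau$, we can compute a signal whose paths correspond, prefix by prefix, to the traces of $\tau$, and on which $\cov_\tau$ is a demand. Indeed, the set of traces is closed and $\omega$-regular, and the sets $\set{x:\alpha\notin\cov_\tau(x)}$ are $\omega$-regular by (F1). We take the product of deterministic automata for them, restricted to prefixes of traces.
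\end{description}

Fix a signal $S$ and a demand $D$ on it. They stand for the agents that have already been simplified. Assume that $K$ contains exactly one of $a$ and $b$, and let $s$ be a state of $S$ and $\delta\subseteq\beta$. Suppose that $w$ starts in the convoy $K$, and sees its own history, the trace of $K$, and a path $z$ of $S$ from $s$. The plan $\tau$ \emph{serves} $\tuple{s,\delta}$ if $w$ has a strategy with which, for every $z$ and in every outcome, each objective in $D(z)\setminus\delta$ is satisfied by a member of $K\cup\set{w}$.

We say that $\tau'$ \emph{improves} $\tau$ if it simulates $\tau$ and serves all the pairs that $\tau$ serves. If $K$ contains both $a$ and $b$, we require only simulation. Improvement is transitive.

\begin{lem}\label{lem plans}
For every watched group $K$ with $w\notin K$ and every vertex $v$, we can compute a finite set $\mathcal B(K,v)$ of finite-state plans, such that every plan of $K$ from $v$ is improved by a member of $\mathcal B(K,v)$.
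\end{lem}
\begin{proof}
We proceed by induction on $|K|$, in three steps.

\emph{Step 1: plans that split at once.} We compute a finite set of finite-state plans, called \emph{endings}, such that every plan that splits $K$ in its first move, from any vertex, is improved by an ending with the same first move.

Let $\tau$ split $K$ into $K_0,\ldots,K_l$, where $K_i$ moves to $u_i$ and continues with $\tau_i$. For each watched part, choose $\tau_i'\in\mathcal B(K_i,u_i)$ that improves $\tau_i$. If $K$ contains only one of $a$ and $b$, assume that it is in $K_0$, and let $S_0$ be the signal of $\tau_0'$ given by (O2). Consider the following properties of a plan for an unwatched part $K_i$, the second only if $K$ contains just one of $a$ and $b$.
\begin{description}
\item[$P_\delta$:] Its guarantee contains $\delta$.
\item[$P_{s,\delta}$:] In the group $K_i\cup\set{w}$, with $w$ informed, it meets the signal $S^s\times S_0$ with the demand that maps $\tuple{z,x}$ to $D(z)\setminus(\delta\cup\cov_{\tau_0'}(x))$.
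\end{description}
These are finitely many properties, and they are regular by Lemma~\ref{lem meets}. For each set of them that can be satisfied together, we compute by (F2) one finite-state plan that satisfies them. Let $\tau_i'$ be the plan computed for the set of properties of $\tau_i$. Let $\tau'$ make the first move of $\tau$ and continue with $\tau_0',\ldots,\tau_l'$. It ranges over a computable finite set, whose members are the endings.

By independence, $\tau'$ simulates $\tau$. Assume that $\tau$ serves $\tuple{s,\delta}$, let $u$ be the first move of $w$ in a witnessing strategy, and let $s'$ be any successor of $s$. For $i\geq1$, let $\delta_i$ be the guarantee of $\tau_i$. The guarantee of $\tau_i'$ contains $\delta_i$.
\begin{itemize}
\item If $u=u_0$, then by independence $\tau_0$ serves $\tuple{s',\delta\cup\delta_1\cup\cdots\cup\delta_l}$. Hence, so does $\tau_0'$.
\item If $u=u_i$ for some $i\geq1$, then by (O1) we may replace $\tau_0$ by $\tau_0'$. By independence, $\tau_i$ then has the property $P_{s',\delta'}$, where $\delta'=\delta\cup\bigcup_{j\notin\set{0,i}}\delta_j$. Hence, so does $\tau_i'$.
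\item Otherwise, $w$ is apart from all the parts, and (O1) applies to each of them.
\end{itemize}
In all three cases, $w$ can continue successfully with $\tau'$. Thus, $\tau'$ serves $\tuple{s,\delta}$.

\emph{Step 2: inserting endings.} Let $\tau$ be any plan from $v$. At each history at which $\tau$ splits $K$ for the first time, replace its continuation by an ending that improves it. Call the result $\tau^*$. It simulates $\tau$, by the map that is the identity until the split and then follows the map of the ending.

Assume that $\tau$ serves $\tuple{s,\delta}$. With $\tau^*$, let $w$ play as it does with $\tau$ until $K$ is about to split. If $w$ is still in the convoy, and the signal is in state $s'$, then the continuation of $\tau$ serves $\tuple{s',\delta}$, and so does the ending. If $w$ has left, then (O1) applies. Hence, $\tau^*$ improves $\tau$.

\emph{Step 3: before the split.} Let $G'$ be $G$ with initial vertex $v$, extended as follows. For each ending, add a copy of its signal from (O2), and add an edge from the vertex at which the ending starts to the state that the signal reaches after the first move. A strategy $f$ for Player~1 in $G'$ describes a plan $\tau_f$, and $\tau^*$ is of this form. The plays consistent with $f$ correspond, prefix by prefix, to the traces of $\tau_f$. Under this correspondence, $\cov_{\tau_f}$ is a Muller function on $G'$ that does not depend on $f$. So if a machine implementing $f'$ has a stretching into $f$, then the finite-state plan $\tau_{f'}$ simulates $\tau_f$. The required map is the stretching, truncated to preserve lengths.

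If $K$ contains just one of $a$ and $b$, then for each pair $\tuple{s,\delta}$, the set of strategies $f$ for which $\tau_f$ serves $\tuple{s,\delta}$ is regular. Indeed, until an ending is chosen, $w$ sees the convoy $K$, and so it plays a perfect-information game that walks down $T_f$. The control holds the locations of $K$ and $w$, the state of $S$, and a bit telling whether $w$ is still in the convoy. An infinite play is decided by a Muller condition on the control. When an ending is chosen, the game stops. The winner then depends only on the ending and the control, and can be computed by (F3). So (F2) applies.

For each set of pairs, apply Corollary~\ref{cor regular basis} to the set of strategies $f$ for which $\tau_f$ serves all these pairs. If $K$ contains both $a$ and $b$, apply it to the set of all strategies. The plans described by the resulting machines form $\mathcal B(K,v)$. One of them improves $\tau^*$, and hence also $\tau$.
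\end{proof}

\begin{thm}\label{thm two watched}
The coverage problem for CGs with Muller objectives and $H=\set{\tuple{w,a},\tuple{w,b}}$ is decidable.
\end{thm}
\begin{proof}
We decide, for every group $K\supseteq\set{w,a,b}$, vertex $v$, and set $\beta'\subseteq\beta$, whether $K$ can cover $\beta'$ when it starts as a convoy at $v$. We use induction on $|K|$. Until $K$ splits, all its members have the same information. So we have a two-player game on $G$, which Player~1 wins by satisfying all of $\beta'$, or by stopping at a vertex with a \emph{good} split, namely one after which the parts can cover $\beta'$. By (F1), it suffices to decide which splits are good.

Consider a split into $K_0,\ldots,K_l$ at the vertices $u_0,\ldots,u_l$, with $w\in K_0$. By (O1), we may assume that each of $K_1,\ldots,K_l$ follows a finite-state plan from a computable finite set. For a watched part, this set is given by Lemma~\ref{lem plans}, with any signal and demand. For an unwatched part, Lemma~\ref{lem meets} and (F2) give a finite-state plan for each set of objectives that can be guaranteed. We try all the combinations. By (O2), each yields a signal $S$ that carries the traces of these parts, and a demand $D$ that lists the objectives of $\beta'$ they do not guarantee. It remains to decide whether $K_0$ can cover this demand.

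If $K_0$ contains both $a$ and $b$, then the other parts are not watched, $D$ is constant, and we use the induction hypothesis. If $K_0$ contains neither, we use Lemma~\ref{lem meets} and (F2), with $w$ informed. If it contains exactly one, we compute $\mathcal B(K_0\setminus\set{w},u_0)$ with respect to $S$ and $D$. By (F3), we can check whether one of its members serves $\tuple{s_0,\emptyset}$, where $s_0$ is the initial state of $S$.
\end{proof}

\section{The Undecidable Cases of the Coverage Problem}\label{sec undecidable}

In both reductions, the winner is determined by the set of sinks that the agents reach. All agents use the same graph, so the reductions must also keep Coverer from giving a task to a better informed agent than the one it is meant for.

\begin{lem}\label{lem sinks}
Let $\mathcal W$ be a family of sets of sinks of $G$, called \emph{winning sets}. For each of the following conditions, we can compute a set of B\"uchi objectives, and also a set of co-B\"uchi objectives, that an outcome covers iff it satisfies the condition.
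\begin{enumerate}
\item The set of reached sinks contains a winning set.
\item The set of reached sinks contains a winning set, or some play reaches no sink.
\end{enumerate}
\end{lem}
\begin{proof}
Let $Z$ be the set of sinks. We introduce one objective for each $X\subseteq Z$ that contains no winning set. For the first condition, it is the B\"uchi objective $Z\setminus X$, which all the plays miss iff every reached sink is in $X$. For the second, it is the B\"uchi objective $V\setminus X$, which all the plays miss iff each of them reaches a sink in $X$. Each of these B\"uchi objectives $\alpha$ is equivalent to the co-B\"uchi objective $V\setminus\alpha$.
\end{proof}

\subsection{CGs with two independent links}

In a consensus game \cite{BB15}, two players privately receive correlated words, and have to agree on a bit. We let Disruptor spell one word to each of two convoys. The graph cannot force her to correlate the words, or even to give them the same length. Instead, the two watchers win the game for Coverer whenever she does not.

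\begin{thm}\label{thm independent}
Let $H\subseteq[k]^2$ contain two independent links, and assume that at least two of the $k$ agents are blind. Then the $H$-coverage problem with $k$ agents is undecidable, both for B\"uchi and for co-B\"uchi objectives.
\end{thm}
\begin{proof}
Write the independent links as $\tuple{w_A,z_B}$ and $\tuple{w_B,z_A}$. The sets $\set{w_A,z_A}$ and $\set{w_B,z_B}$ are disjoint, and each contains at most one blind agent. So there are a partition $[k]=K_A\cup K_B$ and blind agents $p_A$ and $p_B$, such that $w_L,z_L,p_L\in K_L$ for $L\in\set{A,B}$. For each watcher $i$, fix an agent $\nu(i)$ that it watches.

We reduce from non-halting on the empty input. Let $\mathcal T$ be a deterministic Turing machine with a one-way infinite tape, whose initial state is not halting. Encode its configurations on $n$ cells, as usual, by words of length $n$ over an alphabet $\Sigma$. Write $c\vdash c'$ if $c'$ is the successor of $c$ and they have the same length. Halting configurations have no successors.

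Let $\Sigma_A=\Sigma\times\set{0,1}$ and $\Sigma_B=\Sigma\times\Sigma$. The letters $\tuple{\sigma,e}$ and $\tuple{\sigma_0,\sigma_1}$ \emph{match} if $\sigma=\sigma_e$. Two words match if they have the same length and match letter by letter. A word over $\Sigma_A$ is \emph{proper} if its first track is a configuration $c$ and its second track is constantly $e$. We denote it by $[c,e]$. A word over $\Sigma_B$ is proper if its tracks are configurations $c_0$ and $c_1$, with $c_0=c_1$ or $c_0\vdash c_1$. We denote it by $[c_0,c_1]$. Thus, $[c,e]$ matches $[c_0,c_1]$ iff $c=c_e$.

The only \emph{allowed answer} for $[c,e]$ is $0$ if $c$ is initial, and is $1$ if $c$ is halting. For all other words, both bits are allowed. For each $L$, fix a deterministic finite automaton over $\Sigma_L$ whose state tells whether the word read is proper, and which answers are allowed. Let $\Omega=\set{0,\ldots,k+1}$.

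\emph{The game graph.} At $v_0$, each agent chooses a \emph{lane} $L\in\set{A,B}$. The vertices of the lane keep the state of its automaton. In the lane, Disruptor either announces a letter of $\Sigma_L$ or stops. After a letter $\sigma$, the agent either returns the token to Disruptor, or \emph{protests} by moving to the sink $\tuple{L,\sigma}$. After a stop, three moves follow.
\begin{enumerate}
\item The agent chooses a \emph{role} in $K_L$, an allowed \emph{answer}, and a \emph{guess} in $\Omega$.
\item Disruptor chooses a \emph{challenge} in $\Omega$.
\item The agent chooses a \emph{report} in $\Omega$, and arrives at a \emph{final sink}.
\end{enumerate}
The vertices record the lane, the state of the automaton, and these choices. If a lane is stopped after $n$ letters, then the first of the three moves is made at time $2n+2$. The challenge is visible from time $2n+4$, which is when the report is chosen.

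\emph{The objectives.} Two protest sinks $\tuple{A,\sigma}$ and $\tuple{B,\sigma'}$ form a winning set if $\sigma$ and $\sigma'$ do not match. A set of $k$ final sinks, one for each role, is winning if one of the following holds.
\begin{description}
\item[(W1)] One of the guesses equals one of the challenges.
\item[(W2)] For every watcher $i$, the report of role $i$ equals the challenge of role $\nu(i)$. In addition, if the sinks of the roles $p_A$ and $p_B$ both indicate proper words, then their answers are equal.
\end{description}
We take the objectives for the second condition of Lemma~\ref{lem sinks}, and show that Coverer has a covering strategy iff $\mathcal T$ does not halt.

\emph{From non-halting to a covering strategy.} Let $\eta(c)=1$ if a halting configuration is reachable from $c$ by $\vdash$, and let $\eta(c)=0$ otherwise. Then $\eta$ is $0$ on initial configurations and $1$ on halting ones. By determinism, $c\vdash c'$ implies $\eta(c)=\eta(c')$.

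Agent $i\in K_L$ enters lane $L$. The agents $w_A$ and $w_B$ see both lanes, and they protest as soon as the lanes simultaneously show letters that do not match. No other agent protests. After a stop, Agent~$i$ takes role $i$. It answers $\eta(c)$ on $[c,e]$ and $\eta(c_0)$ on $[c_0,c_1]$. Agent $w_A$ guesses the challenge of $z_B$ if it is already visible, and $w_B$ does the same for $z_A$. A watcher $i$ reports the challenge of Agent~$\nu(i)$ if it is visible. All other choices are arbitrary.

If there is a protest, then $w_A$ and $w_B$ reach a winning pair of sinks. Assume that there is none. If a lane never stops, then all objectives are covered. Otherwise, let the lanes stop after $n_A$ and $n_B$ letters. If $n_B<n_A$, then $2n_B+4\leq2n_A+2$, so $w_A$ guesses correctly and (W1) holds. The case $n_A<n_B$ is symmetric. If $n_A=n_B$, then the words match and all reports are correct, so (W2) holds.

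\emph{From a covering strategy to non-halting.} Fix a covering strategy. Let Disruptor spell matching words $x$ and $y$ in the two lanes, and then stop.

No agent protests. Otherwise, let the earliest protest follow the $m$-th letter, and let Disruptor instead stop both lanes after $m$ letters. The same protest takes place, and all plays reach sinks. The protest sinks carry the $m$-th letters, which match, and fewer than $k$ final sinks are reached. So this outcome does not cover the objectives.

Hence, all agents choose their roles, answers, and guesses at the same time, before any challenge. Two values $d\neq d'$ in $\Omega$ are guessed by no agent. Let Disruptor give the challenge $d$ to everyone. Since (W1) fails, each role is taken by exactly one agent and (W2) holds.

Suppose that a blind agent takes the role of a watcher $i$. If Disruptor changes only the challenge of role $\nu(i)$ to $d'$, then this agent still reports $d$, and both (W1) and (W2) fail. So the roles of watchers are taken by watchers. By counting, the roles $p_A$ and $p_B$ are taken by blind agents.

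The choices of the blind agents in lane $A$ depend only on $x$. Therefore, the answer of role $p_A$ is a function $\eta_A(x)$ of $x$ alone. Similarly, the answer of role $p_B$ is a function $\eta_B(y)$. By (W2), they agree on proper matching words. So whenever $c\vdash c'$, we have
\[
\eta_A([c,0])=\eta_B([c,c'])=\eta_A([c',1])=\eta_B([c',c'])=\eta_A([c',0]).
\]
As the answers are allowed, no halting configuration is reachable from an initial one, on any number of cells. Thus, $\mathcal T$ does not halt.
\end{proof}

\subsection{CGs with one watcher and three watched agents}

With one watcher, there are no two agents that can protest together. We use time instead. Two blind agents each describe a tiling, and Disruptor asks each of them about one cell. She encodes the coordinates of the cell in two times $t_1$ and $t_2$. The watcher travels with one of the two agents, and can prove that an event of the other agent came \emph{early}, by quoting a bit that the event revealed. It has no way to prove that an event came late. We therefore make each blind agent add two mirror events, at times $C-t_1$ and $2C-t_2$ for some constant $C$. An event is late iff its mirror is early. The third watched agent tells the watcher whom to join, and the other two do not learn this.

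\begin{thm}\label{thm three watched}
Let $H\subseteq[k]^2$ have a single watcher and at least three watched agents. Then the $H$-coverage problem with $k$ agents is undecidable, both for B\"uchi and for co-B\"uchi objectives.
\end{thm}
\begin{proof}
Let $w$ be the watcher, and let $z_0$, $z_A$, and $z_B$ be three agents that it watches. We reduce from the following tiling problem, which is undecidable by the usual encoding of halting computations \cite{vEB97}. We are given a finite set $\Theta$ of tiles, relations $\mathit{Hor},\mathit{Ver}\subseteq\Theta^2$, an initial tile, and a final tile. The question is whether, for some $N$ and $N'$, there is a tiling $\theta:\set{0,\ldots,N}\times\set{0,\ldots,N'}\to\Theta$ in which $\theta(0,0)$ is initial, $\theta(N,N')$ is final, all pairs $\tuple{\theta(i,j),\theta(i+1,j)}$ are in $\mathit{Hor}$, and all pairs $\tuple{\theta(i,j),\theta(i,j+1)}$ are in $\mathit{Ver}$.

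\emph{Tests.} The graph will have two lanes, $A$ and $B$. A complete passage through a lane determines four times $t_1,\ldots,t_4$ and a \emph{label} $\lambda=\tuple{\theta,e_1,e_2}\in\Theta\times\set{0,1}^2$. The bits will tell whether the two coordinates of the cell are maximal.

A \emph{test} $\xi$ consists of a lane $L$, a set $I\subseteq[4]$, offsets $c_\ell\in\set{-2,\ldots,3}$ for $\ell\in I$, and a set $Q$ of pairs of labels. Consider a passage through $L$ with times $t_\ell$ and label $\lambda$, and a passage through the other lane with times $t'_\ell$ and label $\lambda'$. They \emph{pass} the test if
\begin{equation}\label{eq test}
t'_\ell<t_\ell+c_\ell\ \text{ for some }\ell\in I,\qquad\text{or}\qquad\tuple{\lambda,\lambda'}\in Q.
\end{equation}
We use the following tests.
\begin{description}
\item[Mirror tests.] For each lane $L$, each $\ell\in\set{1,2}$, and each $d\in\set{-2,0,2}$, there is a test with $I=\set{\ell,\ell+2}$, $c_\ell=d$, $c_{\ell+2}=1-d$, and $Q=\emptyset$.
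\item[Tile tests.] There are three tests with $L=A$, $I=[4]$, and offsets $\tuple{d_1,d_2,-d_1,-d_2}$. For $\tuple{d_1,d_2}=\tuple{0,0}$, the set $Q$ requires $\lambda=\lambda'$. For $\tuple{2,2}$, it requires $\tuple{\theta,\theta'}\in\mathit{Hor}$ and $e_2=e_2'$. For $\tuple{0,2}$, it requires $\tuple{\theta,\theta'}\in\mathit{Ver}$.
\end{description}

\emph{The game graph.} From $v_0\in V_1$, an agent can move to one of $k-4$ \emph{parking sinks}. It can also move to a vertex from which Disruptor chooses a \emph{test sink}, of which there is one for each test. Finally, it can move in two steps to a vertex at which it chooses a lane. So the lane is chosen at time $2$, when the test sink is already visible.

The two lanes have the same structure, apart from their exits. A lane consists, in this order, of a selector, checkpoint~1, a second selector, checkpoint~2, a choice of a tile $\theta$ by the agent, a delay, checkpoint~3, a second delay, checkpoint~4, and a last vertex.
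\begin{itemize}
\item In a \emph{selector}, the agent chooses a bit, and then Disruptor moves. If the bit is $1$, she must proceed. If it is $0$, she may either proceed or send the token back to the start of the selector. Let $i$ and $j$ be the numbers of returns in the two selectors, and let $e_1$ and $e_2$ be the last bits chosen in them.

\item A \emph{delay} is a vertex in $V_1$ with a self-loop and an edge that proceeds.

\item In \emph{checkpoint $\ell$}, Disruptor first chooses a \emph{stamp} in $\set{0,1}$. Let $t_\ell$ be the time at which the token arrives at the vertex that records the stamp. The token then follows a path. At time $t_\ell+6$, Disruptor chooses a \emph{challenge} in $\set{0,1}$, which is visible from time $t_\ell+7$.

At time $t_\ell+3$, the agent may \emph{exit} from this path, by naming a test whose lane is the current one and for which $\ell\in I$. It then follows a forced path, chooses a \emph{guess} in $\set{0,1}$ at time $t_\ell+6+c_\ell$, and arrives at an \emph{exit sink}. The sink records the test, $\ell$, the stamp, and the guess. Note that $t_\ell+6+c_\ell\geq t_\ell+4$.

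\item At the \emph{last vertex}, the agent either moves to an \emph{end sink}, or names a test and moves to a \emph{pass sink} for that test.
\end{itemize}
The vertices of a lane, including its end sinks, record the stamps, the challenges, and the parts of the label chosen so far, and whether a return has occurred. An end sink is \emph{legal} if its tile is initial in case $i=j=0$, and final in case $e_1=e_2=1$. Each return takes two rounds. So there are constants $\kappa_1$ and $\kappa_2$, common to both lanes, such that
\begin{equation}\label{eq times}
t_1=\kappa_1+2i\qquad\text{and}\qquad t_2=\kappa_2+2i+2j.
\end{equation}

\emph{The objectives.} A winning set consists of $k$ sinks. These are all the parking sinks, the test sink of some test $\xi$, a legal end sink of each lane, and a \emph{proof} for $\xi$. Let $L$ be the lane of $\xi$. A proof is one of the following.
\begin{itemize}
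\item A pass sink for $\xi$, provided that the labels of the end sinks, with that of $L$ first, form a pair in $Q$.
\item An exit sink for $\xi$ and $\ell$, whose stamp is the $\ell$-th stamp of the end sink of $L$, and whose guess is the $\ell$-th challenge of the other end sink.
\end{itemize}
We take the objectives for the first condition of Lemma~\ref{lem sinks}, and show that Coverer has a covering strategy iff a tiling exists.

\emph{From a tiling to a covering strategy.} Agent $z_0$ goes to receive the test, $z_A$ and $z_B$ enter lanes $A$ and $B$, and the agents other than these and $w$ park. Each $z_L$ chooses the bit $1$ exactly after $N$ returns in the first selector, and after $N'$ returns in the second. It chooses the tile $\theta(i,j)$, uses the delays to get $t_3=C-t_1$ and $t_4=2C-t_2$, and moves to the end sink, which is legal. Here, $C$ is a constant that is large enough for all the finitely many pairs $\tuple{i,j}$.

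Any two such passages pass every test. Indeed, $t'_{\ell+2}-t_{\ell+2}=-(t'_\ell-t_\ell)$ for $\ell\in\set{1,2}$. So $t'_\ell\geq t_\ell+d$ implies $t'_{\ell+2}<t_{\ell+2}+1-d$, as the mirror tests require. If all four inequalities of a tile test fail, then $t'_1-t_1=d_1$ and $t'_2-t_2=d_2$. By~\eqref{eq times}, if the cell in lane $A$ is $\tuple{i,j}$, then the cell in lane $B$ is $\tuple{i,j}$, $\tuple{i+1,j}$, or $\tuple{i,j+1}$, respectively. Hence, the labels form a pair in $Q$.

Agent $w$ reads the test $\xi$ from the token of $z_0$, enters its lane $L$, and makes the same choices as $z_L$. So the two travel as a convoy. At time $t_\ell+3$, for $\ell\in I$, it sees whether $t'_\ell<t_\ell+c_\ell$, because $c_\ell\leq3$. If so, it exits and names $\xi$. Its stamp is that of $z_L$. It guesses at time $t_\ell+6+c_\ell\geq t'_\ell+7$, when the challenge in the other lane is visible, and so it guesses correctly. If it never exits, then it moves to a pass sink for $\xi$, which is a proof by~\eqref{eq test}.

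\emph{From a covering strategy to a tiling.} Fix a covering strategy. In every outcome, the $k$ agents reach the $k$ sinks of a winning set, one each. A blind agent never reaches an exit sink or a pass sink. Otherwise, Disruptor could change only her choice of the test, and this agent would name the wrong test. So the proof is always reached by $w$, and the end sinks are reached by two blind agents. We call them the \emph{lane agents}. They choose their lanes before seeing a move of Disruptor, so they are the same in all outcomes.

Call a play of a lane agent \emph{plain} if all its stamps and challenges are $0$. Every play consistent with the strategy of a lane agent reaches an end sink, so the agent eventually chooses the bit $1$ in a selector if Disruptor keeps sending it back. Hence, the plain plays in lane $L$ correspond to the cells $\tuple{i,j}$ with $i\leq N_L$ and $j\leq N'_L(i)$, for some numbers $N_L$ and $N'_L(i)$. In the play of $\tuple{i,j}$, we have $e_1=1$ iff $i=N_L$, and $e_2=1$ iff $j=N'_L(i)$.

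We claim that any two plain plays, one in each lane, pass every test. Suppose that $\rho$ and $\rho'$ fail the test $\xi$, where $\rho$ is in the lane of $\xi$. Let Disruptor choose $\xi$, generate $\rho$ and $\rho'$, and choose the stamp $1$ after every history that is a prefix of neither play. Since $\tuple{\lambda,\lambda'}\notin Q$, Agent $w$ reaches an exit sink for $\xi$ and some $\ell\in I$, with stamp $0$ and guess $0$. The stamp shows that the play of $w$ agrees with $\rho$ up to time $t_\ell$. Therefore, $w$ chooses its guess at time $t_\ell+6+c_\ell$, which is at most $t'_\ell+6$ because the test fails.

Now change Disruptor's strategy only at the prefix of $\rho'$ that ends at time $t'_\ell+6$, so that the challenge there is $1$. The histories of all the tokens up to that time are unchanged. So $w$ reaches the same exit sink, which is no longer a proof. This contradiction proves the claim.

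Consider plain plays in lanes $A$ and $B$, with times $t_\ell$ and $t'_\ell$, respectively. Suppose that $t'_\ell-t_\ell=d\in\set{-2,0,2}$ for some $\ell\in\set{1,2}$. The mirror test for $A$, $\ell$, and $d$ gives $t'_{\ell+2}\leq t_{\ell+2}-d$. The mirror test for $B$, $\ell$, and $-d$ gives $t_{\ell+2}\leq t'_{\ell+2}+d$. Thus, $t'_{\ell+2}-t_{\ell+2}=-d$. It follows, by~\eqref{eq times}, that if the cell in lane $A$ is $\tuple{i,j}$, and the cell in lane $B$ is $\tuple{i,j}$, $\tuple{i+1,j}$, or $\tuple{i,j+1}$, then all four inequalities of the corresponding tile test fail. So the labels form a pair in its set $Q$.

By the first tile test, the lanes give the same label to each cell they share. Comparing $e_1$ at $\tuple{\min(N_A,N_B),0}$ shows that $N_A=N_B$. Comparing $e_2$ at $\tuple{i,\min(N'_A(i),N'_B(i))}$ shows that $N'_A(i)=N'_B(i)$. The second tile test, applied with $j=\min(N'_A(i),N'_A(i+1))$, shows that $N'_A(i)=N'_A(i+1)$ for $i<N_A$. So both lanes describe the same labeled rectangle. By the second and third tile tests and the legality of the end sinks, its tiles form a tiling.
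\end{proof}

\section{Discussion}

We determined the sets of links for which the coverage problem is decidable when the number of agents is part of the input. The four-agent lower bounds from the introduction depend on the feature that distinguishes CGs from other multi-agent games, namely that Disruptor has one strategy.

\begin{prop}\label{prop separate}
Suppose that Disruptor may use a different strategy against each agent, and that each weakly connected component of $H$ has one watcher. Then the $H$-coverage problem for Muller objectives is decidable.
\end{prop}
\begin{proof}
The outcomes are now all the tuples consistent with Coverer's strategy. So the components, including the agents that $H$ does not mention, are independent, and it suffices to find the subsets of $\beta$ that each component can cover. By Theorem~\ref{thm basis}, we may assume that each blind agent follows a machine with at most $|V|!$ states, as the watcher can apply the stretchings to what it sees. We try all such machines and use (F3).
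\end{proof}

Kupferman and Shenwald also mention agents that see only the current location of other agents. The covering strategies constructed in Theorems~\ref{thm independent} and~\ref{thm three watched} depend only on the agent's own history and on the current vertices of the agents it watches. The converse directions hold for arbitrary strategies. So both theorems hold also for this weaker kind of visibility. Our algorithms, in contrast, assume that a watcher remembers what it has seen.

Two questions remain open. The first concerns a fixed number of agents of which fewer than two are blind, with a set of links that is not narrow. Theorem~\ref{thm main} does not classify these instances, and some of them are decidable. For example, if all agents watch each other, then we get a finite game of perfect information. By Theorem~\ref{thm independent}, adding two agents with no links to such a team of two or more makes the problem undecidable. The second question is the exact complexity of the narrow cases. Our algorithms apply Theorem~\ref{thm basis} once for each split of a convoy, so the resulting bounds are not elementary in the number of agents. We have no matching lower bounds.

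\end{document}
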